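# The Optimal Order of Descent-Direction Methods with Short Prediction Steps for Strongly Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal step lengths, stored directions and inertia are the usual means of speeding up CQ-type and other projection methods. This paper determines how much they can gain on unconstrained equations $F(x)=0$. Here $F=\nabla f+G$, where $f$ is $\mu$-strongly convex and $L$-smooth, $G$ is monotone and $S$-Lipschitz, $\mu\le S\le L$ and $L\ge2\mu$. We consider all methods that subtract nonnegative combinations of past values of $F$, with coefficients of any size chosen by any rule. For relative accuracy $\varepsilon\le\mu/L$ and unrestricted dimension, their optimal worst-case number of evaluations has order
$$\max\Big\{\frac S\mu\sqrt{\frac L\mu},\ \frac{S^2}{\mu^2}\Big\}\log\frac1\varepsilon\qquad\text{or}\qquad\min\Big\{\frac S\mu\sqrt{\frac L\mu},\ \frac L\mu\Big\}\log\frac1\varepsilon .$$
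The first formula holds without prediction steps, and the second with prediction step lengths up to $1/L$. In particular, if $S\ge\sqrt{\mu L}$, a memoryless method with a fixed step length is optimal in the class up to an absolute constant. It also follows that no choice of nonnegative inertial parameters improves the worst-case residual order $n^{-1/2}$ of the Krasnoselskii–Mann iteration.

**Keywords.** CQ algorithm, descent direction, step length, inertia, lower complexity bound.

**Mathematics Subject Classification:** 65K10, 47H05, 90C25, 90C60

## 1 Introduction

Given closed convex sets $C\subseteq R^N$, $Q\subseteq R^M$ and a matrix $A$, the split feasibility problem of Censor and Elfving [4] asks for $x\in C$ with $Ax\in Q$. It is commonly solved through the variational inequality
$$x^*\in C,\qquad\langle F(x^*),x-x^*\rangle\ge0\quad\forall x\in C,\tag{1.1}$$
with $F=A^T(I-P_Q)A$. Byrne's CQ algorithm [3] is the projection method
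$$x^{k+1}=P_C[x^k-\alpha F(x^k)].\tag{1.2}$$
Yang [20] replaced the two sets by halfspaces, and Qu and Xiu [18] added a prediction step of extragradient type [7].

Li [8] went further in two ways. The first was to use an optimal step length along the descent direction, as in the contraction methods of He and Liao [6]. The second was to treat the resulting displacement as a new descent direction and to optimize the step length again. When $C$ is the whole space and $F$ is fixed, this gives
$$x_{\mathrm I}^k=x^k-\alpha_kF(x^k),\qquad x_{\mathrm{II}}^k=x^k-\beta_k\alpha_kF(x^k_{\mathrm I}),\qquad x^{k+1}=x^k-\rho_k(x^k-x^k_{\mathrm{II}}).\tag{1.3}$$
The iteration counts reported in [8] drop sharply, but only convergence is proved there.

The construction can be continued. One may extend the displacement made over several iterations, combine all earlier descent directions, or add inertia [1, 13, 15, 16]. In every case the update has the form
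$$x^{k+1}=x^k-\sum_{j\le k}w_{kj}F(u^j),\qquad w_{kj}\ge0,\tag{1.4}$$
where the $u^j$ are the points at which $F$ has been evaluated. This raises the question of how fast the best method of the form (1.4) can be. The step lengths in [6, 8] are derived from monotonicity alone, whereas Nesterov's acceleration [15] uses the fact that $F$ is a gradient. We therefore let a parameter $S$ measure how far $F$ is from a gradient.

We answer the question for unconstrained strongly monotone problems, under assumptions (H1) and (H2) of Section 2. Let $\ell\in[0,1/L]$ bound the prediction step length, and put
$$\lambda=\max\Big\{\ell,\frac\mu{S^2}\Big\},\qquad\tau=\mu\min\Big\{\lambda,\sqrt{\frac\lambda L}\Big\}.\tag{1.5}$$
Our main result, Theorem 4.1, gives for each $n$ one linear problem of dimension $O(n)$ on which *every* sequence (1.4) with this prediction bound satisfies
$$\|x^k-x^*\|\ge e^{-c\tau k}\|x^0-x^*\|,\qquad k\le n,$$
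where $c$ is an absolute constant. The coefficients may be unbounded, adaptive or random, and they may even depend on $x^*$. The distances $\|x^k-x^*\|$ need not decrease or stay bounded. Theorem 4.2 shows that the order $\tau$ is attained on all nonlinear problems of the class. Thus the order $\sqrt{L/\mu}$ of accelerated gradient methods starts to deteriorate when $S$ exceeds $\mu$, and no acceleration is left at $S=\sqrt{\mu L}$.

Earlier lower bounds are of different kinds. Those for general first-order methods, such as [14], do not see the signs in (1.4). For spectra in an ellipse, the best constant momentum is known from Manteuffel [12] and Azizian et al. [2]. Zhang and Wang [23] analyzed constant negative momentum for minimax problems, and Golowich et al. [5] proved a lower bound of order $n^{-1/2}$ for stationary methods with finite memory. The recent bounds of Ma and Chen [10] and Ma and Zhang [11] concern predetermined gradient and heavy-ball schedules in convex minimization. For extragradient methods with optimal step lengths, recent upper bounds are given in [21]. The new ingredient here is an estimate for the residual polynomials of (1.4) in the complex plane, which holds uniformly in the coefficients and in the length of the memory.

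Section 2 contains the assumptions and three tools. In Section 3 we define the methods and estimate their residual polynomials. The lower and upper bounds are proved in Section 4, and Section 5 works out some examples. Section 6 concludes the paper.

## 2 Preliminaries

We consider (1.1) with $C=R^N$, that is, the equation $F(x)=0$, under the following assumptions.

**(H1)** $F=\nabla f+G$, where $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient, and $G$ is monotone and $S$-Lipschitz.

**(H2)** $0<\mu\le S\le L$ and $L\ge2\mu$.

The solution $x^*$ exists and is unique. An affine map satisfies (H1) if the symmetric part of its matrix has eigenvalues in $[\mu,L]$ and the skew-symmetric part has norm at most $S$.

The first two lemmas are classical; see [19].

**Lemma 2.1.** *Let $L\ge2\mu$, and let $P$ be a polynomial of degree at most $d$ with $|P|\le e^M$ on $[-L,-\mu]$. Then*
$$\log|P(\sigma)|\le M+5d\sqrt{\sigma/L}\qquad\forall\sigma\ge\mu/2 .$$

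**Proof:** Bernstein's inequality gives the bound $M+d\operatorname{arccosh}(1+2t)$, where $t=(\sigma+\mu)/(L-\mu)\le6\sigma/L$. It remains to use $\operatorname{arccosh}(1+2t)\le2\sqrt t$. □

**Lemma 2.2.** *If $U$ is subharmonic on a bounded open subset of the plane and its upper limit is nonpositive at every boundary point, then $U\le0$. The function $\log|P|$ is subharmonic for every nonzero polynomial $P$.*

The next lemma will turn an estimate for each polynomial into one problem that is hard for all of them. Choosing a spectral measure by duality is a familiar device in the complexity theory of linear equations; compare [14].

**Lemma 2.3.** *Let $\Gamma$ be a compact subset of the plane, and let $\Psi$ be a nonempty family of continuous functions $\Gamma\to[-\infty,\infty)$. Suppose that every finite sum of members of $\Psi$, with repetitions allowed, has a nonnegative maximum. Then there is a probability measure $\omega$ on $\Gamma$ with $\int\psi\,d\omega\ge0$ for all $\psi\in\Psi$.*

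**Proof:** Consider the real continuous functions that dominate some combination of members of $\Psi$ with positive rational coefficients. Clearing denominators shows that each has a nonnegative maximum. Their closure is therefore a convex cone that misses the open cone of strictly negative functions. The Hahn–Banach and Riesz theorems give a probability measure $\omega$ whose integral is nonnegative on the first cone. Apply this to $\max\{\psi,-j\}$ and let $j\to\infty$. □

## 3 Descent-direction methods

We first state the general scheme. Each iteration uses one evaluation of $F$.

**Algorithm 1.** Initialization: Choose $\ell\ge0$ and $x^0\in R^N$, and set $k=0$.

Step 1. Prediction: Choose real numbers $v_{kj}$ with $\sum_{j<k}|v_{kj}|\le\ell$, and evaluate $F$ at
$$u^k=x^k-\sum_{j<k}v_{kj}F(u^j).\tag{3.1}$$

Step 2. Correction: Choose any numbers $w_{kj}\ge0$, and set
$$x^{k+1}=x^k-\sum_{j\le k}w_{kj}F(u^j).\tag{3.2}$$
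Increase $k$ by one and return to Step 1.

**Remark 3.1.** Monotonicity or co-coercivity locates $x^*$ in a polyhedron $\{z:\langle F(u^j),z\rangle\le t_j,\ j\le k\}$. Suppose that $-d$ is a descent direction of $\|x-z\|^2/2$ at $x^k$ for every $z$ in this polyhedron. Then $\langle d,\cdot\rangle$ is bounded above on it, so $d$ is a nonnegative combination of the $F(u^j)$ by Farkas' lemma. Hence (3.2) contains every descent direction that these halfspaces can certify, with every positive step length.

**Remark 3.2.** One iteration of (1.3) with $\alpha_k\le\ell$ amounts to two iterations of Algorithm 1, the first with zero weights. There is no restriction on $\beta_k,\rho_k\ge0$. The methods of Korpelevich [7] and Popov [17] with step length at most $\ell$ are also included. So are, with $\ell=0$, the heavy-ball method with nonnegative parameters and all multi-step inertial methods
$$y^{k+1}=x^k-\alpha_kF(x^k),\qquad x^{k+1}=y^{k+1}+\sum_{i\le k}\beta_{ki}(y^{i+1}-y^i),\tag{3.3}$$
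where $y^0=x^0$ and $\alpha_k,\beta_{ki}\ge0$. Indeed, by induction $y^k-x^k$ and $y^k-y^{k+1}$ are nonnegative combinations of the computed values of $F$, and hence so is $x^k-x^{k+1}$. Note that $y^{k+1}$ is itself an admissible outcome of Step 2.

The optimal order will be attained by a choice among three classical members of the class.

**Algorithm 2.** Let $0\le\ell\le1/L$, and define $\lambda$ by (1.5).

(A) If $\ell>\mu/S^2$, set $\alpha=\lambda/4$ and repeat $x\leftarrow x-\alpha F(x-\alpha F(x))$. Each repetition counts as two iterations.

(B) If $\ell\le\mu/S^2$ and $\lambda L<32$, set $\alpha=1/(2L+2/\lambda)$ and repeat $x\leftarrow x-\alpha F(x)$.

(C) Otherwise set $\alpha=1/(2L)$, $\delta=\sqrt{8/(\lambda L)}$, $\beta=1-\delta$ and $y^0=x^0$, and iterate
$$y^{k+1}=x^k-\alpha F(x^k),\qquad x^{k+1}=y^{k+1}+\beta(y^{k+1}-y^k).$$

We now analyze Algorithm 1. If $F$ is linear, then $x^k=p_k(-F)x^0$ and $u^k=q_k(-F)x^0$, where $p_0=1$ and
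$$q_k(s)=p_k(s)+s\sum_{j<k}v_{kj}q_j(s),\qquad p_{k+1}(s)=p_k(s)+s\sum_{j\le k}w_{kj}q_j(s).\tag{3.4}$$
We call $p=p_n$ an *admissible polynomial of order $n$*. Running one method after another shows that a product of admissible polynomials is admissible, and that the orders add.

We compare $p$ with the polynomial $b=b_n$ obtained by dropping the predictions:
$$b_0=1,\qquad b_{k+1}(s)=b_k(s)+s\sum_{j\le k}w_{kj}b_j(s).$$
It has nonnegative coefficients and degree at most $n$.

Fix $\theta>0$. Let $B(t)$, $0\le t\le n$, be the piecewise linear interpolant of the nondecreasing sequence $b_k(\theta)$. For $k<t<k+1$ and $j\le k$, write $w_j=w_{kj}$ and $y_j=B(j)/B(t)\in(0,1]$. Then
$$\frac{B'}B=\theta\sum_jw_jy_j .$$
Define
$$D(t)=\int_0^t\theta\sum_jw_jy_j(1-y_j)\,dt',\qquad D_\theta=D(n).\tag{3.5}$$
The number $D_\theta$ measures how outdated the directions are when they are used. The next three lemmas show that it controls how far $p$ is from an exponential function.

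**Lemma 3.1.** *For every $\theta>0$,*
$$\log b(\gamma\theta)\ge\gamma\log b(\theta)\qquad(0\le\gamma\le1),\tag{3.6}$$
$$\log b(\theta/2)\ge\tfrac12\log b(\theta)+\tfrac16D_\theta,\tag{3.7}$$
$$\gamma\log b(\theta)\ge\log b(\gamma\theta)\ge\gamma\log b(\theta)-\gamma^2D_\theta\qquad(\gamma\ge1).\tag{3.8}$$

**Proof:** Let $\gamma,\kappa\ge0$, and let $\chi$ be continuous on $(0,1]$ with $0\le\chi(y)\le\min\{\kappa y,\gamma y^\kappa\}$. Define $Z$ by $Z(0)=1$ and $Z'/Z=\theta\sum_jw_j\chi(y_j)$. Since $Z'/Z\le\kappa B'/B$, we have $Z(j)/Z(t)\ge y_j^\kappa$, and therefore
$$Z'(t)\le\gamma\theta\sum_jw_jZ(j).$$
Integration over unit intervals and induction give $Z(n)\le b(\gamma\theta)$.

For (3.6), take $\kappa=\gamma$ and $\chi(y)=\gamma y$. For (3.7), take $\gamma=1/2$, $\kappa=2/3$ and $\chi(y)=y/2+y(1-y)/6$; this is allowed because $y^{-1/3}\ge1+(1-y)/3$. The first inequality in (3.8) is (3.6) applied at $\gamma\theta$. For the second, take $\kappa=\gamma$ and $\chi(y)=\gamma y^\gamma\ge\gamma y-\gamma^2y(1-y)$. □

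**Lemma 3.2.** *Let $\eta=2\ell|s|\le1$. Then*
$$|q_k(s)-p_k(s)|\le\eta\max_{j\le k}|p_j(s)|,\qquad|p(s)|\le b(2|s|).\tag{3.9}$$
*If in addition $s>0$, then*
$$p(s)\ge b(s)^{1-\eta}\ge1.\tag{3.10}$$

**Proof:** If the first inequality in (3.9) holds for all $j<k$, then $|q_j|\le2\max_{i\le k}|p_i|$ for these $j$, and (3.4) gives the inequality for $k$. The second follows by induction from $|q_j|\le2\max_{i\le j}|p_i|$.

For $s>0$, induction shows that $p_k(s)$ is nondecreasing in $k$, that $q_k(s)\ge(1-\eta)p_k(s)$, and that $p_k(s)\ge b_k((1-\eta)s)$. Now apply (3.6). □

**Lemma 3.3.** *Let $s=\sigma+i\nu$ and $r=|s|$, with $\sigma\ge\theta>0$ and $2\ell r\le1$. Then*
$$\log|p(s)|\le\frac{\sigma+2\ell r^2}{\theta}\log b(\theta)+\frac{2\,[\,|\nu|r-\sigma(\sigma-\theta)\,]_+}{\theta^2}\,D_\theta .\tag{3.11}$$

**Proof:** Put $\eta=2\ell r$, $\gamma=(\sigma+\eta r)/\theta\ge1$ and $K=2[|\nu|r-\sigma(\sigma-\theta)]_+/\theta^2$. Since $(1+\eta)\sigma\le\gamma\theta$ and $\eta\le1$,
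$$(1+\eta)|\nu|r\le\theta^2\big(\gamma(\gamma-1)+K\big).\tag{3.12}$$
Let $P(t)$ be the piecewise linear interpolant of $p_k(s)$, and set
$$Z=B^\gamma e^{KD},\qquad\Lambda(t)=\max_{t'\le t}\frac{|P(t')|}{Z(t')}.$$
The function $\Lambda$ is Lipschitz and nondecreasing, with $\Lambda(0)=1$. It suffices to show that $\Lambda'\le0$ almost everywhere.

Let $t$ be a noninteger point at which $\Lambda$ is differentiable. If $|P(t)|/Z(t)<\Lambda(t)$, then $\Lambda$ is constant near $t$. Otherwise $P(t)\ne0$ and $\Lambda'(t)=(|P|/Z)'(t)$. In this case, since $D$ is nondecreasing,
$$|P(t')|\le\frac{|P(t)|}{B(t)^\gamma}B(t')^\gamma\qquad(t'\le t).$$
By (3.4) and (3.9), it follows that for almost all $t'\le t$,
$$|P'(t')|\le\frac{(1+\eta)r}\theta\,\frac{|P(t)|}{B(t)^\gamma}\,B(t')^{\gamma-1}B'(t').$$
Integrating from $j$ to $t$, we see that $z_j=p_j(s)/P(t)$ satisfies
$$|z_j|\le y_j^\gamma,\qquad|1-z_j|\le\frac{(1+\eta)r}{\gamma\theta}(1-y_j^\gamma)\le\frac{(1+\eta)r}\theta(1-y_j).$$
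Moreover, $|\operatorname{Im}z_j|=|\operatorname{Im}(z_j(1-\bar z_j))|\le|z_j||1-z_j|$. Using (3.9) and (3.12), we obtain
$$\begin{aligned}\operatorname{Re}\frac{sq_j(s)}{P(t)}&\le\sigma|z_j|+|\nu||\operatorname{Im}z_j|+\eta ry_j^\gamma\\&\le\theta y_j^\gamma\big[\gamma+(\gamma(\gamma-1)+K)(1-y_j)\big]\\&\le\theta y_j\big[\gamma+K(1-y_j)\big].\end{aligned}$$
The last step uses $y^{\gamma-1}(1+(\gamma-1)(1-y))\le1$, which follows from $y\le e^{-(1-y)}$. Multiplying by $w_j$ and summing gives
$$(\log|P|)'(t)\le\gamma B'(t)/B(t)+KD'(t)=(\log Z)'(t).$$
Hence $\Lambda'(t)\le0$. □

The following theorem is the main estimate of the paper.

**Theorem 3.1.** *Assume (H2) and $\ell\le\mu/S^2$, and let*
$$\Gamma=[-L,-\mu]\cup\{-\mu+i\nu:|\nu|\le S\}.$$
*There is an absolute constant $c$ such that, for every admissible polynomial $p$ of order $n\ge0$ and every integer $m\ge0$,*
$$M:=\max_{s\in\Gamma}\log\big|(s/S)^mp(s)\big|\ge-c\,(m+n\tau).\tag{3.13}$$

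**Proof:** We may assume $M\le0$. Multiplying $s,\mu,L,S$ by a positive number and dividing $\ell,v_{kj},w_{kj}$ by it changes neither $M$ nor $\tau$. We thus normalize $S=4H$, where $H\ge4$ is an absolute constant fixed in part (c). The numerical constants $c_1,c_2,c_3$ below do not depend on $H$. Since $\lambda=\mu/S^2$,
$$\tau=\min\Big\{\frac{\mu^2}{S^2},\frac\mu S\sqrt{\frac\mu L}\Big\}\ge\frac{\mu}{16H^2}\min\Big\{\mu,\sqrt{\frac\mu L}\Big\}.\tag{3.14}$$

Suppose first that $\mu>1/2$. Since $\ell\le1/\mu$, (3.10) gives $p(\mu/2)\ge1$. By Lemma 2.1,
$$M\ge-m\log(16H)-5(n+m)\sqrt{\mu/L}.$$
Here $\tau\ge(8H)^{-2}\sqrt{\mu/L}$, so (3.13) holds.

From now on let $\mu\le1/2$. Define
$$a=\log b(1),\qquad\varphi(\sigma)=\log b(\sigma)-a\sigma,\qquad V=\max_{0\le\sigma\le1}\sigma\varphi(\sigma),$$
and put $E=a\mu$ and $W=V+E+|M|$. By (3.6) and (3.7),
$$\varphi(\sigma)\ge0,\qquad D_\sigma\le6\varphi(\sigma/2)\le12V/\sigma\qquad(0<\sigma\le1).\tag{3.15}$$
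In parts (a)–(c) we bound $W$ in terms of $E$ and $m$. In part (d) we bound $E$.

*(a) Boundary estimates.* For $s=\sigma+i\nu$, write $\xi=\sigma+\mu$ and $z=\xi+i\nu$. Consider the subharmonic function
$$U=\log\big|(s/S)^mp(s)\big|-a\xi+|M|\Big(1-\frac\xi{1+\mu}\Big)$$
on the triangle $\Delta=\{\xi\ge0,\ \xi+|\nu|\le H\}$. On $\Delta$ we have $r=|s|\le2H$, so $r\le S$, $2\ell r\le1$ and $2\ell r^2\le\mu$.

The side $\xi=0$ of $\Delta$ lies in $\Gamma$, so $U\le0$ on it. In the sector
$$\Sigma=\{|\nu|\le\tfrac34(\sigma-1)\}$$
we have $r\le5\sigma/4$, and hence $|\nu|r\le\sigma(\sigma-1)$. Lemma 3.3 with $\theta=1$ then gives $U\le0$ on $\Sigma\cap\Delta$.

At a general point of $\Delta$ with $\xi>0$, we distinguish three cases.

- If $\sigma\ge1$, Lemma 3.3 with $\theta=1$ and (3.15) give $\log|p|-a\xi\le96H^2V$.
- If $\mu\le\sigma<1$, then $\xi\le2\sigma$. Lemma 3.3 with $\theta=\sigma$ and (3.15) give
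$$\log|p|-a\xi\le2\varphi(\sigma)+96H^2V/\sigma^3\le784H^2V/\xi^3.$$
- If $\sigma<\mu$, then $\xi<2\mu$. By (3.9) and (3.8), $\log|p|\le\log b(4H)\le4Ha\le8HE/\xi^3$.

Since $\xi\le H$, in all three cases
$$U\le c_1H^5W/\xi^3.\tag{3.16}$$

*(b) Two applications of the maximum principle.* Let $(r_\pm,\psi_\pm)$ be polar coordinates centered at the corners $z=\pm iH$, with the angles measured from the side $\xi=0$. On $\Delta$ we have $0\le\psi_\pm\le\pi/4$. Away from these corners, the function
$$h_1=r_+^{-3}\sin3\psi_++r_-^{-3}\sin3\psi_-$$
is harmonic and nonnegative on $\Delta$. On the two slanted sides, $h_1\ge1/(4\xi^3)$. At the two corners the upper limit of $U$ is nonpositive. Thus (3.16) and Lemma 2.2 give $U\le4c_1H^5Wh_1$.

On the half-disc $\{\xi\ge0,\ |z|\le H/2\}\subset\Delta$ we have $r_\pm\ge H/2$ and $\sin3\psi_\pm\le3\xi/r_\pm$. Hence $h_1\le96\xi/H^4$ there, and
$$U\le c_2HW\xi .\tag{3.17}$$

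Next let $\Omega=\{\xi>0,\ |z|<H/2\}\setminus\Sigma$. On its closure $\xi\le\frac43|\nu|+\frac32$, which implies $\xi^2\le2\nu^2+\frac{81}4$. Therefore the harmonic polynomial
$$h_2=\xi(3\nu^2-\xi^2+27)$$
satisfies $h_2\ge\xi|z|^2/3$ on the closure of $\Omega$. On the circular part of $\partial\Omega$, (3.17) gives $U\le12c_2Wh_2/H$. On the rest of $\partial\Omega$ we have $U\le0\le h_2$. Applying Lemma 2.2 again and evaluating on the real axis, we get
$$U(\sigma)\le c_3W/H\qquad(0<\sigma\le1).\tag{3.18}$$

*(c) The bound for $W$.* For $0<\sigma\le1$ we have $2\ell\sigma\le\mu\le1/2$, so (3.10) gives $\log p(\sigma)\ge a\sigma-E+\varphi(\sigma)/2$. Substituting this in (3.18) yields
$$\frac{\varphi(\sigma)}2+|M|\frac{1-\sigma}{1+\mu}\le2E+m\log\frac{4H}\sigma+\frac{c_3W}H .$$
Let $Y=2E+m\log(8H)+c_3W/H$. Multiplying by $\sigma$ and maximizing gives $V\le2Y$, while $\sigma=1/2$ gives $|M|\le3Y$. Hence $W\le5Y+E$. We now fix $H=\max\{4,10c_3\}$ and obtain
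$$W\le22E+10m\log(8H).\tag{3.19}$$

*(d) The bound for $E$.* Since $|M|\le W$, it remains to prove $E=O(m+n\tau)$ with an absolute constant. We may assume $E>m$. Then (3.15) and (3.19) give $D_1\le c_4a\mu$ for an absolute constant $c_4\ge1$. Put $\gamma=1/(16c_4\mu)$. By (3.8),
$$\tfrac34a\sigma\le\log b(\sigma)\le a\sigma\qquad(1\le\sigma\le4\gamma),\tag{3.20}$$
and these inequalities always hold at $\sigma=1$.

Suppose that $\gamma\ge L$, so that $\gamma\ge1$. Since $b$ has nonnegative coefficients and degree at most $n$, we have $b(4\gamma)\le4^nb(\gamma)$. By (3.20), $2a\gamma\le n\log4$, so $E\le16c_4n\mu^2$. In this case $\mu L\le1$, that is, $\mu\le\sqrt{\mu/L}$. Hence $E=O(n\tau)$ by (3.14).

Suppose finally that $\gamma<L$, and let $\sigma=\max\{\gamma,1\}\le L$. Then $\mu\sigma\le1$, so $2\ell\sigma\le1/2$. By (3.10), (3.20) and Lemma 2.1,
$$\tfrac38a\sigma\le\log p(\sigma)\le m(5+\log(4H))+5n\sqrt{\sigma/L}.$$
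Multiplying by $\mu/\sigma\le1$ and using $\sigma\ge\gamma$ gives $E=O(m+n\mu\sqrt{\mu/L})$. In this case $\sqrt{\mu/L}\le4\sqrt{c_4}\,\mu$, so (3.14) gives $E=O(m+n\tau)$. □

## 4 Convergence rates

The lower bound does not need the restriction $\ell\le1/L$.

**Theorem 4.1.** *Assume (H2), let $0\le\ell\le1/\mu$, and define $\lambda,\tau$ by (1.5). For every $n$ there exist $N\le4n+8$, a normal linear map $F$ on $R^N$ satisfying (H1), and a point $x^0\ne x^*$ with the following property. Every sequence generated from $x^0$ by Algorithm 1 satisfies, for $0\le k\le n$,*
$$\|x^k-x^*\|\ge e^{-c\tau k}\|x^0-x^*\|,\qquad\|F(x^k)\|\ge\sqrt{\mu/\lambda}\;e^{-c(1+\tau k)}\|x^0-x^*\|.\tag{4.1}$$
*Here $c$ is the constant of Theorem 3.1. The eigenvalues of $F$ lie in $[\mu,L]\cup\{\mu+i\nu:|\nu|\le S\}$.*

**Proof:** Replace $S$ by $\sqrt{\mu/\lambda}\in[\mu,S]$. This can only shrink the class of problems, and it leaves $\lambda$ and $\tau$ unchanged. We may therefore assume $\ell\le\lambda=\mu/S^2$.

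Let $\Psi$ consist of the function $\log|s/S|+c$ and all functions $\log|p(s)|+c\tau k$, where $k\ge0$ and $p$ is admissible of order $k$. Products of admissible polynomials are admissible. By Theorem 3.1, every finite sum of members of $\Psi$ thus has a nonnegative maximum on $\Gamma$. Let $\omega$ be the measure given by Lemma 2.3. Jensen's inequality yields
$$\int|p|^2d\omega\ge e^{-2c\tau k},\qquad\int|sp|^2d\omega\ge S^2e^{-2c(1+\tau k)}\tag{4.2}$$
for every admissible $p$ of order $k$.

For $k\le n$, the restrictions of these integrands to each of the two segments of $\Gamma$ are real polynomials of degree at most $2n+2$ in the parameter of the segment. By Gaussian quadrature on each segment, we may replace $\omega$ by a probability measure with at most $2n+4$ atoms without changing these integrals.

Regard the complex space $L^2(\omega)$ as a real Euclidean space, of dimension at most $4n+8$. Let $F$ be multiplication by $-s$, and let $x^0=1$. This map is normal. Its symmetric part is multiplication by $-\operatorname{Re}s\in[\mu,L]$, and its skew-symmetric part has norm at most $S$. So (H1) holds, $x^*=0$ and $\|x^0\|=1$.

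Whatever rule selects the coefficients, their realized values define admissible polynomials $p_k$, and $x^k$ is the function $p_k(s)$. Hence (4.1) follows from (4.2). □

**Remark 4.1.** If the quadrature step is omitted, the proof gives one problem in a Hilbert space on which (4.1) holds for all $k$.

The matching upper bound uses standard energy arguments. For linear problems, the rate in case (C) is the one suggested by the analysis on ellipses in [2, 12].

**Theorem 4.2.** *Assume (H1), (H2) and $0\le\ell\le1/L$. Then Algorithm 2 is an instance of Algorithm 1, and*
$$\|x^n-x^*\|^2\le\frac L\mu\,e^{-\tau n/66}\,\|x^0-x^*\|^2\qquad\forall n\ge0.\tag{4.3}$$

**Proof:** The first assertion follows from Remark 3.2. After a translation and the transfer of a constant vector from $G$ to $\nabla f$, we may assume that $x^*=0$, $f(0)=0$ and $\nabla f(0)=G(0)=0$. A superscript $+$ denotes the updated value.

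In case (A) we have $\tau=\mu\lambda$, and $F$ is $2L$-Lipschitz with $2L\alpha\le1/2$. With $u=x-\alpha F(x)$,
$$\begin{aligned}\|x^+\|^2&=\|x\|^2-2\alpha\langle F(u),u\rangle+\alpha^2\|F(u)-F(x)\|^2-\|x-u\|^2\\&\le\|x\|^2-2\alpha\mu\|u\|^2-\tfrac34\|x-u\|^2\le(1-\tau/4)\|x\|^2 .\end{aligned}$$
Since $\tau\le1$ and $L/\mu\ge2$, this gives (4.3) for both even and odd $n$.

In case (B),
$$\|F(x)\|^2\le2L\langle\nabla f(x),x\rangle+2S^2\|x\|^2\le\alpha^{-1}\langle F(x),x\rangle .$$
Therefore $\|x^+\|^2\le(1-\alpha\mu)\|x\|^2$, and $\alpha\mu\ge\mu\lambda/66\ge\tau/66$.

In case (C) we have $\tau=\mu\sqrt{\lambda/L}$, $\delta\le1/2$ and $\delta^2=16\alpha/\lambda=16\alpha S^2/\mu$. Put $d=x-y$ and $z=\delta x+\beta d$. Then
$$d^+=\beta(d-\alpha F(x)),\qquad z^+=z-\alpha F(x).$$
Smoothness of $f$ gives
$$f(y^+)+\frac\alpha2\|F(x)\|^2\le f(x)+\alpha\langle G(x),F(x)\rangle-\frac\alpha4\|F(x)\|^2\le f(x)+\alpha S^2\|x\|^2.\tag{4.4}$$
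By (H1),
$$-\langle F(x),d\rangle\le f(y)-f(x)+S\|x\|\|d\|,\qquad-\langle F(x),x\rangle\le-f(x)-\frac\mu2\|x\|^2.\tag{4.5}$$
Define
$$\mathcal E=2f(y)+\frac{\|d\|^2}{2\alpha\beta^2}+\frac{\|z\|^2}{2\alpha}.$$
Expanding the two squares in $\mathcal E^+$ and using (4.4), (4.5) and $\beta^{-2}\ge1+2\delta$, we find
$$\begin{aligned}\mathcal E^+-\mathcal E&\le-\delta f(y)-\frac{\delta\mu}2\|x\|^2-\frac\delta\alpha\|d\|^2+2S\|x\|\|d\|+2\alpha S^2\|x\|^2\\&\le-\delta f(y)-\frac{\delta\mu}4\|x\|^2-\frac\delta{2\alpha}\|d\|^2 .\end{aligned}$$
The second step uses Young's inequality and $4\alpha S^2/\delta=\delta\mu/4$. On the other hand,
$$\frac4\lambda\|x\|^2\le\mathcal E\le2f(y)+\frac3\alpha\|d\|^2+\frac{16}\lambda\|x\|^2 .$$
Since $\mu\lambda\le1$, it follows that
$$\mathcal E^+\le(1-\delta\mu\lambda/64)\mathcal E\le(1-\tau/23)\mathcal E .$$
Initially $\mathcal E\le(L+8/\lambda)\|x^0\|^2$. Together with $\lambda L/4+2\le\lambda L\le L/\mu$, this proves (4.3). □

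Combining the two theorems gives the complexity of the class.

**Corollary 4.1.** *Assume (H2), $0\le\ell\le1/L$ and $0<\varepsilon\le\mu/L$. Consider all problems satisfying (H1), in all dimensions. The smallest worst-case number of evaluations with which an instance of Algorithm 1 reaches $\|x^n-x^*\|\le\varepsilon\|x^0-x^*\|$ lies between two absolute positive multiples of $\tau^{-1}\log(1/\varepsilon)$.*

## 5 Examples

Table 1 lists the result of Corollary 4.1 for the two extreme values of $\ell$.

Table 1. Optimal order of the number of evaluations, divided by $\log(1/\varepsilon)$

| Range of $S$ | No prediction, $\ell=0$ | Prediction, $\ell=1/L$ |
|---|---|---|
| $S=\mu$ | $\sqrt{L/\mu}$ | $\sqrt{L/\mu}$ |
| $\mu\le S\le\sqrt{\mu L}$ | $(S/\mu)\sqrt{L/\mu}$ | $(S/\mu)\sqrt{L/\mu}$ |
| $\sqrt{\mu L}\le S\le L$ | $S^2/\mu^2$ | $L/\mu$ |

In the last row Algorithm 2 is in case (A) or (B). It then uses a fixed step length and no memory.

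**Example 1** (*A regularized split feasibility problem*). For $0<\mu\le1$, let
$$F=(I-P_C)+A^T(I-P_Q)A+\mu I .$$
This map satisfies (H1) with $G=0$ and $L=1+\|A\|^2+\mu$. Algorithm 2 with $S=\mu$ finds its zero with Nesterov's order $\sqrt{L/\mu}$. Now enlarge the class of gradient problems with these constants by allowing a skew-symmetric term of norm $\sqrt{\mu L}$, which is small compared with $L$ when $\mu$ is small. By Theorem 4.1, the worst case of every method in Algorithm 1 with $\ell\le1/L$ is then of order at least $L/\mu$. So an analysis of such a method that uses only strong monotonicity and Lipschitz continuity cannot prove acceleration.

**Example 2** (*Nonexpansive maps*). For $n\ge2$, take $\mu=1/n$, $S=n^{-1/2}$ and $L=\ell=1$. Then $\lambda=1$ and $\tau=1/n$. Let $F$ be given by Theorem 4.1, and put $T=I-F$. The map $T$ is normal, and it is nonexpansive because $(1-\mu)^2+S^2\le1$. By (4.1),
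$$\min_{k\le n}\|x^k-Tx^k\|\ge\frac{e^{-2c}}{\sqrt n}\,\|x^0-x^*\| .$$
This applies to both sequences of every inertial Krasnoselskii–Mann iteration (3.3) with nonnegative parameters, however they are chosen. The plain iteration already has order $n^{-1/2}$. Halpern's iteration has order $1/n$ [9], and in the form (1.4) its coefficients of past values are negative [22]. Thus the sign condition cannot be dropped from Theorem 4.1.

**Example 3** (*Monotone equations without prediction*). For $n\ge2$, take $\mu=1/n$, $S=L=1$ and $\ell=0$. Then $\lambda=1/n$ and $\tau=1/n^2$. Theorem 4.1 gives a monotone linear map of norm at most $\sqrt2$ for which
$$\min_{k\le n}\|F(x^k)\|\ge e^{-2c}\|x^0-x^*\| .$$
So, without prediction, no choice of nonnegative step lengths, memory and inertia makes the residual tend to zero uniformly over monotone problems with a given Lipschitz constant and initial distance.

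## 6 Conclusions

Starting from the step-length strategy of [8], we have determined the optimal worst-case order of all descent-direction methods with prediction step lengths at most $1/L$, for unconstrained equations satisfying (H1) and (H2). One inertial term with constant parameters achieves, up to a constant factor, everything that such methods can gain. For $S\ge\sqrt{\mu L}$, even that term is unnecessary.

The absolute constant in the lower bound is large and has not been optimized, so useful constant-factor gains such as those reported in [8] are not excluded. The bound concerns the iterates themselves and does not apply to their averages. It covers self-adaptive prediction rules only when the step length is capped in advance. For $1/L<\ell\le1/\mu$ we have proved the lower bound alone.

## References

[1] F. Alvarez, H. Attouch, *An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping*, Set-Valued Analysis **9** (2001) 3-11.

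[2] W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, *Accelerating smooth games by manipulating spectral shapes*, Proceedings of AISTATS (2020).

[3] C. L. Byrne, *Iterative oblique projection onto convex sets and the split feasibility problem*, Inverse Problems **18** (2002) 441-453.

[4] Y. Censor, T. Elfving, *A multiprojection algorithm using Bregman projections in a product space*, Numerical Algorithms **8** (1994) 221-239.

[5] N. Golowich, S. Pattathil, C. Daskalakis, *Tight last-iterate convergence rates for no-regret learning in multi-player games*, Advances in Neural Information Processing Systems **33** (2020).

[6] B. S. He, L. Z. Liao, *Improvements of some projection methods for monotone nonlinear variational inequalities*, Journal of Optimization Theory and Applications **112** (2002) 111-128.

[7] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonomika i Matematicheskie Metody **12** (1976) 747-756.

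[8] M. Li, *Improved relaxed CQ methods for solving the split feasibility problem*, Advanced Modeling and Optimization **13**, no. 2 (2011).

[9] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optimization Letters **15** (2021) 405-418.

[10] J. Ma, Y. Chen, *A lower bound for stepsize-based acceleration of gradient descent*, arXiv:2608.10418 (2026).

[11] J. Ma, J. Zhang, *A lower bound for the heavy-ball method on smooth convex functions*, arXiv:2609.08656 (2026).

[12] T. A. Manteuffel, *The Tchebychev iteration for nonsymmetric linear systems*, Numerische Mathematik **28** (1977) 307-327.

[13] J. J. Maulén, I. Fierro, J. Peypouquet, *Inertial Krasnoselskii-Mann iterations*, arXiv:2210.03791 (2022).

[14] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, Journal of Complexity **8** (1992) 153-175.

[15] Y. Nesterov, *A method of solving a convex programming problem with convergence rate $O(1/k^2)$*, Soviet Mathematics Doklady **27** (1983) 372-376.

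[16] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Computational Mathematics and Mathematical Physics **4**, no. 5 (1964) 1-17.

[17] L. D. Popov, *A modification of the Arrow-Hurwicz method for search of saddle points*, Mathematical Notes **28** (1980) 845-848.

[18] B. Qu, N. H. Xiu, *A note on the CQ algorithm for the split feasibility problem*, Inverse Problems **21** (2005) 1655-1665.

[19] T. Ransford, Potential Theory in the Complex Plane (Cambridge: Cambridge University Press), (1995).

[20] Q. Z. Yang, *The relaxed CQ algorithm solving the split feasibility problem*, Inverse Problems **20** (2004) 1261-1266.

[21] T. Yoon, S. Choudhury, E. Greenberg, N. Loizou, *Polyak-type extragradient methods for monotone root-finding problems*, arXiv:2609.26581 (2026).

[22] T. Yoon, E. K. Ryu, B. Grimmer, *H-invariance theory: a complete characterization of minimax optimal fixed-point algorithms*, arXiv:2511.14915 (2025).

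[23] G. Zhang, Y. Wang, *On the suboptimality of negative momentum for minimax optimization*, Proceedings of AISTATS (2021).
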